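# Sparse Affine Sampling Below the Linear Limit: About 7K/2 Intensities Determine All Bounded K-Sparse Complex Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear map needs $4K$ real outputs to determine all $K$-sparse complex signals of length $N\ge 2K$, even when their norm is bounded. Phase retrieval without a reference needs $4K-\mathcal O(\log K)$ intensities. We show that intensities with designed references can go below both limits by a constant factor. For every $N$ and every prescribed bound on the signal norm, we construct $7\lceil K/2\rceil$ measurements $|\boldsymbol\phi_m\mathbf s+b_m|^2$, each a single squared modulus, that determine every $K$-sparse signal obeying the bound. With $7\lceil (K+K_v)/2\rceil+6K_v$ measurements, the design also tolerates $K_v$ arbitrary outliers, and additional noise of size $\epsilon$ causes an error of order $\sqrt\epsilon$. We complement this with converses for $N\ge2K$. Below $4K$ measurements, the square-root rate cannot be improved, and references with independent uniformly random phases fail almost surely. No continuous scheme works below $3K$. The results concern uniqueness and stability. The stability constant depends on $N$, and we do not give an efficient decoder.

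## I. INTRODUCTION

### A. Overview

In sparse affine sampling, a $K$-sparse signal $\mathbf s\in\mathbb C^N$ is observed through

$$y_m=|\boldsymbol\phi_m\mathbf s+b_m|^2+v_m,\qquad m=1,\dots,M, \tag{1}$$

where the sensing rows $\boldsymbol\phi_m$ and the references $b_m$ are known, and $v_m$ is noise. Yang, Hong and Wu [1] used the references to remove the global phase ambiguity. Their scheme isolates each nonzero entry and locates it as the intersection of three circles. It takes $\mathcal O(K^2\log N)$ measurements and tolerates outliers.

This raises a basic question: how much can references reduce the number of measurements? The natural benchmark is $4K$. The difference of two $K$-sparse signals has $4K$ real degrees of freedom, so a linear sensor with full access to the phase must record $4K$ real numbers. A strong reference turns each intensity into approximately one real linear measurement. One would therefore expect that a strong reference can reach the benchmark but cannot pass it.

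We show that this expectation is false. For signals with a known norm bound, about $7K/2$ intensities suffice. The saving comes from the quadratic term in (1), which is usually treated as interference.

### B. Paper Contribution

1. **Noise-free recovery.** For every $N\ge K$ and every norm bound, we construct a real sensing matrix and complex references with $M=7\lceil K/2\rceil$ that determine all $K$-sparse complex signals obeying the bound (Theorem 3.4). This is less than $4K$ for every even $K$ and every $K\ge8$.

2. **Outliers and bounded noise.** With $M=7\lceil(K+K_v)/2\rceil+6K_v$, the same signals are recovered in the presence of $K_v$ arbitrary outliers. Noise of size $\epsilon$ on the other measurements causes an error of at most $c\sqrt\epsilon$, where $c$ depends on the design (Theorem 4.1).

3. **Converses.** Let $N\ge2K$. A stability exponent above $1/2$ requires $M\ge4K$. So do references with independent uniform phases, as proposed in [1], whatever the sensing matrix. Every continuous scheme requires $M\ge3K$ (Theorem 5.1). For $K=1$ we also show that the norm bound changes the answer (Proposition 5.2).

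### C. Connection to Previous Works

The closest work is that of Gao, Sun, Wang and Xu [2], who treat signals without a norm bound. They show that $3d$ affine intensities are necessary and sufficient on $\mathbb C^d$, and that $4K+1$ generic ones suffice for $K$-sparse complex signals. To our knowledge, no design in model (1) was known to use $(4-c)K$ measurements, for a fixed $c>0$ and arbitrary $N$, with or without a norm bound. Recovery by $\ell_1$ minimization from $\mathcal O(K\log(N/K))$ random affine measurements is studied in [3].

Without references, $4K-2$ generic intensities suffice [4], and $4K-\mathcal O(\log K)$ are necessary even on a known support [5]. That problem is scale invariant, so a norm bound does not help. Recovering almost every signal is a weaker goal with a smaller threshold [6]. Huang and Xu [7] reduce the count for non-sparse signals by measuring norms of vector-valued affine maps. Their model counts a sum of many intensities as one measurement. In model (1) each term of the sum must be paid for, and most of our construction is devoted to making those terms useful.

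Three ingredients have classical sources. Certifying a sparse vector by a polynomial that vanishes on its support is familiar from nonnegative sparse recovery [8]. Our quadratic forms are Bezoutians, diagonalized as in Hermite's method [9]. The bound $3K$ is a van Kampen-type obstruction of the kind computed for polyhedral joins by Davis, Le and Schreve [10]. We include a direct proof of that bound and do not claim the idea as new.

### D. Paper Organization and Notation List

Section II states the problem. Section III gives the construction and the noise-free guarantee. Section IV treats noise, Section V gives the converses, and Section VI concludes. Proofs are in the appendices.

A polynomial is called real if its coefficients are real. For $f$ analytic near $0$, we write $f=f^{\rm re}+if^{\rm im}$, where both parts have real Taylor coefficients, and set

$$\langle f,g\rangle=f^{\rm re}g^{\rm re}+f^{\rm im}g^{\rm im}.$$

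For real $z$ this equals $\mathrm{Re}(\overline{f(z)}g(z))$. The residue at $0$ is denoted by $\mathrm{Res}_0$.

## II. PROBLEM STATEMENT AND BASIC ASSUMPTIONS

Let $\boldsymbol\Phi\in\mathbb C^{M\times N}$ have rows $\boldsymbol\phi_m$, and write $\mathbf y(\mathbf s)=|\boldsymbol\Phi\mathbf s+\mathbf b|^2$ for the noise-free measurements.

*Assumption 1:* The signal belongs to
$$\mathcal S_\rho=\{\mathbf s\in\mathbb C^N:\ \|\mathbf s\|_0\le K,\ \|\mathbf s\|_2\le\rho\},$$
where $\rho>0$ is known when the measurements are designed.

No lower bound on the nonzero entries is assumed, and $\rho$ may be arbitrarily large.

*Assumption 2:* All but at most $K_v$ entries of the noise satisfy $|v_m|\le\epsilon$. The other entries are arbitrary.

We attach a distinct real node $\alpha_n$, close to $0$, to each column. For a function $\phi$ analytic near $0$, put

$$\mathbf s[\phi]=\sum_{n=1}^N s_n\,\phi(\alpha_n).$$

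A *row* $(\phi,b)$ is the measurement $|\mathbf s[\phi]+b|^2$. For two signals with difference $\mathbf d=\mathbf s-\mathbf s'$ and sum $\mathbf u=\mathbf s+\mathbf s'$,

$$|\mathbf s[\phi]+b|^2-|\mathbf s'[\phi]+b|^2=2\,\mathrm{Re}\big(\bar b\,\mathbf d[\phi]\big)+\mathrm{Re}\big(\overline{\mathbf u[\phi]}\,\mathbf d[\phi]\big). \tag{2}$$

## III. NOISE-FREE RECOVERY FROM 7K/2 INTENSITIES

Take $K=2k$ for this outline. We use $7k$ rows, of which at most $6k$ have independent linear parts. On the union of two disjoint supports, these linear parts miss a space of real dimension at least $2k$. The remaining $k$ combinations of the rows are quadratic. We arrange that one of them is definite on the missed space.

The main obstacle is an entry shared by both supports. Such an entry can be much larger than $\mathbf d$, and then its cross terms in (2) dominate the definite form. These cross terms must cancel exactly. In our design, cancelling them uses one of the $k$ combinations per shared entry. Each shared entry also removes two real dimensions from the missed space, so the count stays balanced.

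### A. Construction of Φ and b

Fix $k\ge1$. Choose real polynomials $G_2$ and $Z_0$ of degree $k$, with simple positive roots and no common root. Put

$$G_1=G_2Z_0+\eta z^k, \tag{3}$$

with $\eta>0$ so small that $G_1$ has $2k$ simple positive roots. None of these is a root of $G_2Z_0$.

Next choose real polynomials $Z_1$ and $Z_2$, of degrees $2k$ and $k$, with simple real roots and with

$$\frac{Z_1G_2}{G_1'}<0\ \text{ at the roots of }G_1,\qquad \frac{Z_0Z_2G_1}{G_2'}<0\ \text{ at the roots of }G_2. \tag{4}$$

This is possible because any sign pattern at $r$ real points is attained by a polynomial of degree $r$ with simple real roots. Place a root in each gap where the sign must change, place the others to the right of all the points, and choose the leading sign. We may take the roots of all five polynomials to be distinct and nonzero.

For $j=1,2$, let $P_j=Z_0Z_j/G_j$, and let $\mathcal Z_j$ be its set of zeros. Thus $|\mathcal Z_1|=3k$ and $|\mathcal Z_2|=2k$. For $t\in\mathcal Z_j$, define

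$$\phi_{j,t}(z)=\frac{P_j(z)}{z-t},\qquad \nu_{j,t}=\frac1{P_j'(t)}.$$

If $G_jf$ is a polynomial of degree less than $|\mathcal Z_j|$, Lagrange interpolation gives

$$f=\sum_{t\in\mathcal Z_j}\nu_{j,t}\,f(t)\,\phi_{j,t}. \tag{5}$$

In particular, (5) holds for every polynomial $f$ of degree less than $k$.

Let $\beta>0$ be a parameter. For each root $t$ of $Z_0$, choose distinct reals $\tau_t,\tau_t'$ with

$$\tau_t\tau_t'=-\beta\,\nu_{2,t}/\nu_{1,t}. \tag{6}$$

Finally, put $\psi_a(z)=\sum_{l<k}a^lz^l$. The design consists of the following $7k$ rows.

| Type | Index | Rows | Number |
|---|---|---|---|
| R1 | $a=1,\dots,k$ | $(\psi_a,\,1)$ and $(\psi_a,\,i)$ | $2k$ |
| R2 | roots $t$ of $Z_1$ | $(\phi_{1,t},\,1)$ | $2k$ |
| R3 | roots $t$ of $Z_2$ | $(\phi_{2,t},\,i)$ | $k$ |
| R4 | roots $t$ of $Z_0$ | $(\phi_{1,t}+\tau\phi_{2,t},\,1+i\tau)$ for $\tau=\tau_t,\tau_t'$ | $2k$ |

We say that a row of type R2–R4 is *attached* to its index $t$. The parameters are fixed in this order: $\beta$, the nodes, and an overall scaling of $\boldsymbol\Phi$.

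### B. Signal Recovery

Label the rows R2–R4 as $(\phi_m,b_m)$ for $m=1,\dots,5k$. Let $\mathcal L\mathbf d$ be the real vector that lists

- the real and imaginary parts of $\mathbf d[z^l]$, for $0\le l<k$;
- the numbers $\ell_m(\mathbf d)=\mathrm{Re}(\bar b_m\mathbf d[\phi_m])$, for $1\le m\le5k$.

We also associate with $\mathbf d$ the rational functions

$$\lambda_j=\sum_{t\in\mathcal Z_j}\nu_{j,t}\,\mathbf d[\phi_{j,t}]\,\phi_{j,t},\qquad \lambda=\lambda_1+\beta\lambda_2. \tag{7}$$

They satisfy $\lambda_j(t)=\mathbf d[\phi_{j,t}]$ for $t\in\mathcal Z_j$. These definitions apply to any linear functional $\phi\mapsto\mathbf d[\phi]$.

The first lemma provides the exact cancellation.

*Lemma 3.1:* Let $h$ be a real polynomial of degree less than $k$, and put $h_\alpha(z)=(h(z)-h(\alpha))/(z-\alpha)$. There is a real linear combination $E_h$ of the rows attached to points $t$ with $h(t)\ne0$ such that, for all $\mathbf s,\mathbf s'$,

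$$\begin{aligned}E_h(\mathbf s)-E_h(\mathbf s')={}&\mathrm{Re}\sum_n\bar u_n\,h(\alpha_n)\lambda(\alpha_n)+2\,\mathrm{Re}\,\mathbf d[h]+2\beta\,\mathrm{Im}\,\mathbf d[h]\\&-\mathrm{Re}\sum_n\bar u_n\,(P_1+\beta P_2)(\alpha_n)\,\mathbf d[h_{\alpha_n}].\end{aligned} \tag{8}$$

*Proof:* See Appendix A. ∎

If the rows R1 agree on two small signals, then $\mathbf d$ annihilates all polynomials of degree less than $k$. Only the first sum in (8) then remains, and $h(\alpha_n)=0$ removes entry $n$ from it.

Definiteness is easiest to see when all nodes merge at $0$. For a complex polynomial $R$ of degree less than $4k$, define

$$\mathbf d_R[\phi]=\mathrm{Res}_0\frac{R\phi}{z^{4k}},\qquad \Theta(R)=\mathrm{Res}_0\frac{\langle R,\lambda\rangle}{z^kG_1}, \tag{9}$$

where $\lambda$ is formed from $\mathbf d_R$ by (7).

*Lemma 3.2:* If $\beta$ is sufficiently large, then $\Theta(R)>0$ whenever $R\ne0$ and $\mathcal L\mathbf d_R=0$.

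*Proof:* See Appendix B. ∎

Fix such a $\beta$. The next lemma transfers this property to distinct nodes, for all pairs of supports at once. It also leaves room to discard rows, as needed in Section IV. For index sets $S,S'$, put $\sigma_n=1$ on $S\setminus S'$ and $\sigma_n=-1$ on $S'\setminus S$, and define

$$q_h(\mathbf d)=\sum_{n\in S\triangle S'}\sigma_n\,h(\alpha_n)\,\mathrm{Re}\big(\bar d_n\lambda(\alpha_n)\big). \tag{10}$$

*Lemma 3.3:* Let $N\ge K$ and $K+K_v\le2k$. There are distinct real nodes $\alpha_1,\dots,\alpha_N$ and a constant $c$ with the following property. Let $|S|=|S'|=K$, and let $\mathcal E\subset\mathcal Z_1\cup\mathcal Z_2$ have at most $2K_v$ points. Then some real polynomial $h$ of degree less than $k$ vanishes on $\mathcal E\cup\{\alpha_n:n\in S\cap S'\}$ and satisfies

$$\|\mathbf d\|_2^2\le c\,\big(|q_h(\mathbf d)|+\|\mathcal L\mathbf d\|_2^2\big) \tag{11}$$

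for every $\mathbf d$ supported in $S\cup S'$.

*Proof:* See Appendix C. ∎

*Theorem 3.4:* For all $N\ge K\ge1$ and $\rho>0$, there are $\boldsymbol\Phi\in\mathbb R^{M\times N}$ and $\mathbf b\in\mathbb C^M$, with

$$M=7\lceil K/2\rceil,$$

such that $\mathbf s\mapsto|\boldsymbol\Phi\mathbf s+\mathbf b|^2$ is injective on $\mathcal S_\rho$.

*Proof:* See Appendix D. ∎

## IV. SIGNAL RECONSTRUCTION FROM NOISY MEASUREMENTS

Take $k=\lceil(K+K_v)/2\rceil$ and add two groups of rows.

1. Extend R1 to $a=1,\dots,k+2K_v$. This adds $4K_v$ rows.
2. For $p=1,\dots,2K_v$, add the parity row $\big(\sum_{m=1}^{5k}m^p\,\bar b_m\phi_m,\ 1\big)$.

Call $\hat{\mathbf s}\in\mathcal S_\rho$ *consistent* if $|y_m(\hat{\mathbf s})-y_m|\le\epsilon$ for all but at most $K_v$ indices $m$. Under Assumptions 1 and 2, the true signal is consistent.

*Theorem 4.1:* Let $N\ge K\ge1$, $K_v\ge0$ and $\rho>0$. There are $\boldsymbol\Phi\in\mathbb C^{M\times N}$ and $\mathbf b\in\mathbb C^M$, with

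$$M=7\lceil(K+K_v)/2\rceil+6K_v,$$

and a constant $c=c(N,K,K_v,\rho)$, such that the following holds for every $\epsilon\ge0$. Under Assumptions 1 and 2, every consistent $\hat{\mathbf s}$ satisfies

$$\|\hat{\mathbf s}-\mathbf s\|_2\le c\sqrt\epsilon.$$

In particular, recovery is exact when $\epsilon=0$.

*Proof:* See Appendix D. ∎

For comparison, a linear scheme that corrects $K_v$ outliers must remain injective after any $2K_v$ real outputs are deleted. For $N\ge2K$ it therefore needs $4K+2K_v$ outputs. Theorem 4.1 uses fewer whenever $K>15K_v+7$.

## V. LIMITS ON THE CONSTRUCTION OF Φ AND b

The design above uses carefully matched references and has only square-root stability. Neither feature can be avoided below $4K$ measurements.

*Theorem 5.1:* Let $N\ge2K$ and $\rho>0$.

1. If a continuous map $\mathcal S_\rho\to\mathbb R^M$ is injective, then $M\ge3K$.
2. If a real-linear map $\mathbb C^N\to\mathbb R^M$ is injective on $\mathcal S_\rho$, then $M\ge4K$.
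3. If $\|\mathbf s-\mathbf s'\|_2\le c\|\mathbf y(\mathbf s)-\mathbf y(\mathbf s')\|_2^{\omega}$ on $\mathcal S_\rho$ for some $c$ and some $\omega>1/2$, then $M\ge4K$.
4. Let $M<4K$. Fix any $\boldsymbol\Phi$ and any positive moduli $|b_m|$. For almost every choice of the phases of the $b_m$, the map $\mathbf y(\cdot)$ is not injective on $\mathcal S_\rho$.

*Proof:* See Appendix E. ∎

The norm bound already matters in the smallest case.

*Proposition 5.2:* Let $K=1$ and $N\ge3$. For every $\rho$, some three measurements of the form (1) determine all signals in $\mathcal S_\rho$. No three such measurements determine all $1$-sparse signals in $\mathbb C^N$.

*Proof:* See Appendix F. ∎

## VI. CONCLUSION

For bounded $K$-sparse complex signals of length $N\ge2K$, the least number of affine intensities lies between $3K$ and $7\lceil K/2\rceil$. Designed references therefore allow a phaseless sensor to record fewer real numbers than any linear sensor, by a factor that tends to $7/8$ or less as $K$ grows.

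We have not determined the exact constant between $3$ and $7/2$. Nor have we shown that $(4-c)K$ measurements suffice without a norm bound. Our sensing matrix is dense, its nodes are tightly clustered, and the constant in Theorem 4.1 is not quantified. Whether a design below $4K$ can be decoded in polynomial time remains open.

## APPENDIX A: PROOF OF LEMMA 3.1

Put $X_{1,t}=1+\mathbf s[\phi_{1,t}]$ and $X_{2,t}=i+\mathbf s[\phi_{2,t}]$, and define

$$E_h(\mathbf s)=\sum_{t\in\mathcal Z_1}\nu_{1,t}h(t)|X_{1,t}|^2+\beta\sum_{t\in\mathcal Z_2}\nu_{2,t}h(t)|X_{2,t}|^2 .$$

The terms at roots of $Z_1$ and $Z_2$ are multiples of the rows R2 and R3. At a root $t$ of $Z_0$, drop the subscript $t$. By (6),

$$\nu_1|X_1|^2+\beta\nu_2|X_2|^2=\frac{\nu_1}{\tau'-\tau}\Big(\tau'|X_1+\tau X_2|^2-\tau|X_1+\tau'X_2|^2\Big).$$

The right side is a combination of the two rows R4 attached to $t$. So $E_h$ has the stated form.

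Now apply (2) to each $|X_{j,t}|^2$. By (5), the linear terms add up to $2\,\mathrm{Re}\,\mathbf d[h]+2\beta\,\mathrm{Im}\,\mathbf d[h]$. Since $\phi_{j,t}$ is real at the nodes, the quadratic terms for a given $j$ add up to

$$\mathrm{Re}\sum_n\bar u_n\sum_{t\in\mathcal Z_j}\nu_{j,t}\,h(t)\,\phi_{j,t}(\alpha_n)\,\mathbf d[\phi_{j,t}].$$

We have the identity

$$h(t)\phi_{j,t}(\alpha)=h(\alpha)\phi_{j,t}(\alpha)-P_j(\alpha)h_\alpha(t).$$

By (7), and by (5) applied to $h_{\alpha_n}$, the inner sum therefore equals $h(\alpha_n)\lambda_j(\alpha_n)-P_j(\alpha_n)\mathbf d[h_{\alpha_n}]$. Adding the cases $j=1,2$ with weights $1,\beta$ gives (8). □

## APPENDIX B: PROOF OF LEMMA 3.2

Suppose that $\mathcal L\mathbf d_R=0$.

*Step 1: The linear conditions.* Since $\mathbf d_R[z^l]=0$ for $l<k$, we have $\deg R<3k$. By (5), for every polynomial $h$ of degree less than $k$,

$$\sum_{t\in\mathcal Z_j}\nu_{j,t}h(t)\lambda_j(t)=\mathbf d_R[h]=0,\qquad j=1,2. \tag{12}$$

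The rows R2 give $\mathrm{Re}\,\lambda_1(t)=0$ at the roots of $Z_1$. Take real parts in (12) for $j=1$ and real $h$. Only the $k$ roots of $Z_0$ remain, and $h$ can take arbitrary real values there. Hence $\mathrm{Re}\,\lambda_1=0$ on all of $\mathcal Z_1$. In the same way, the rows R3 give $\mathrm{Im}\,\lambda_2=0$ on all of $\mathcal Z_2$.

At a root $t$ of $Z_0$, the linear part of a row R4 is now

$$\mathrm{Re}\big((1-i\tau)(\lambda_1(t)+\tau\lambda_2(t))\big)=\tau\big(\mathrm{Im}\,\lambda_1(t)+\lambda_2(t)\big).$$

Since $\tau\ne0$, we conclude that $R$ satisfies

$$\deg R<3k,\quad \lambda_1(\mathcal Z_1)\subset i\mathbb R,\quad \lambda_2(\mathcal Z_2)\subset\mathbb R,\quad \lambda_1=-i\lambda_2\ \text{at the roots of }Z_0. \tag{13}$$

These conditions define a real vector space $\mathcal K$ that does not depend on $\beta$. It suffices to show that $\Theta$ is positive definite on $\mathcal K$ for large $\beta$.

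*Step 2: A formula for $\lambda_j$.* Let $R\in\mathcal K$. The function $\Psi=RP_j/z^{4k}$ vanishes at infinity. Write $\Psi=\Psi_0+\Psi_G$, where $\Psi_0$ is its principal part at $0$ and $\Psi_G$ is the sum of its principal parts at the roots of $G_j$.

For $t\in\mathcal Z_j$ we have $\Psi(t)=0$, and so

$$\lambda_j(t)=\mathrm{Res}_0\frac{\Psi(z)}{z-t}=-\Psi_0(t)=\Psi_G(t).$$

By (5), $\lambda_j=\Psi_G$. Thus $G_j\lambda_j$ is a polynomial of degree less than $\deg G_j$, and

$$(G_j\lambda_j)(\gamma)=\gamma^{-4k}(Z_0Z_jR)(\gamma)\quad\text{at every root }\gamma\text{ of }G_j. \tag{14}$$

By (13), $\lambda_1=iU_1/G_1$ and $\lambda_2=U_2/G_2$ for real polynomials with $\deg U_1<2k$ and $\deg U_2<k$. Then (14) shows that $R$ is imaginary at the roots of $G_1$ and real at the roots of $G_2$. Therefore

$$R=iG_2r_1+G_1r_2,$$

where $r_1,r_2$ are real polynomials with $\deg r_1<2k$ and $\deg r_2<k$. Substituting into (14) gives

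$$\begin{aligned}U_1&=z^{-4k}Z_0Z_1G_2r_1&&\text{at the roots of }G_1,\\ U_2&=z^{-4k}Z_0Z_2G_1r_2&&\text{at the roots of }G_2.\end{aligned} \tag{15}$$

Substituting into (9) gives $\Theta=\Theta_1+\beta\Theta_2$, where

$$\Theta_1=\mathrm{Res}_0\frac{G_2r_1U_1}{z^kG_1^2},\qquad \Theta_2=\mathrm{Res}_0\frac{r_2U_2}{z^kG_2}.$$

*Step 3: Positivity.* The function defining $\Theta_2$ is $\mathcal O(z^{-2})$ at infinity, so its residues sum to zero. By (15),

$$\Theta_2=-\sum_{G_2(\gamma)=0}\gamma^{-5k}\,\frac{Z_0Z_2G_1}{G_2'}(\gamma)\;r_2(\gamma)^2 .$$

By (4), $\Theta_2\ge0$, with equality only if $r_2=0$.

Suppose that $r_2=0$. Then $U_2=0$ by (15). The last condition in (13) gives $U_1=Z_0U$ with $\deg U<k$. By (3), $G_2Z_0/G_1=1+\mathcal O(z^k)$ near $0$, so

$$\Theta_1=\mathrm{Res}_0\frac{r_1U}{z^kG_1}.$$

This function is also $\mathcal O(z^{-2})$ at infinity. Using (15) again,

$$\Theta_1=-\sum_{G_1(\gamma)=0}\gamma^{-5k}\,\frac{Z_1G_2}{G_1'}(\gamma)\;r_1(\gamma)^2 .$$

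By (4), this is positive unless $r_1=0$.

Thus, on the unit sphere of $\mathcal K$, the form $\Theta_2$ is nonnegative and $\Theta_1$ is positive wherever $\Theta_2$ vanishes. By compactness, $\Theta_1+\beta\Theta_2>0$ on this sphere for all large $\beta$. □

## APPENDIX C: PROOF OF LEMMA 3.3

We take $\alpha_n=\theta a_n$. The reals $a_n$ are chosen in Step 1, and then $\theta\to0$. For a given triple $(S,S',\mathcal E)$, write

$$I=S\cap S',\qquad J=S\cup S',\qquad D=S\triangle S',\qquad \kappa=|J|-3k.$$

The hypothesis $K+K_v\le2k$ gives

$$|J|\le4k,\qquad \kappa\le K-|I|,\qquad 2K_v+|I|+\kappa\le k. \tag{16}$$

*Step 1: Choice of the $a_n$.* When $\kappa\ge1$, define

$$\Lambda(f)=\sum_{n\in D}\frac{\sigma_nf(a_n)}{\prod_{n'\in D\setminus\{n\}}(a_n-a_{n'})}.$$

We claim that the determinant of the Hankel matrix $[\Lambda(z^{l+l'})]_{0\le l,l'<\kappa}$ is a nonzero rational function of the $a_n$.

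By (16), we can form $\kappa$ disjoint pairs $(n,n')$ with $n\in S\setminus S'$ and $n'\in S'\setminus S$. Set $a_{n'}=a_n+\xi$ in each pair, and keep the $a_n$ and the unpaired nodes fixed and distinct. As $\xi\to0$, the two terms of each pair have the same leading coefficient of order $1/\xi$, while the unpaired terms stay bounded.

Hence $\xi\Lambda$ tends to a combination of $\kappa$ distinct point evaluations with nonzero weights. The Hankel determinant of this limit is the product of the weights times a squared Vandermonde determinant. This proves the claim.

There are finitely many pairs $(S,S')$. We can therefore fix distinct reals $a_n$ for which all these matrices are invertible.

*Step 2: The limit of the linear data.* For an index set $V$, put $Q_V=\prod_{n\in V}(z-\alpha_n)$. Vectors supported in $J$ correspond bijectively to polynomials $R$ of degree less than $|J|$, through

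$$d_n=R(\alpha_n)/Q_J'(\alpha_n).$$

Fix a small circle about $0$, inside which all our functions are analytic. For small $\theta$,

$$\mathbf d[\phi]=\frac1{2\pi i}\oint\frac{R\phi}{Q_J}\,dz .$$

As $\theta\to0$, this tends to $\mathbf d_{R^+}[\phi]$, where $R^+=z^{4k-|J|}R$. Hence $\mathcal L\mathbf d$ and $\lambda$ converge to the corresponding quantities for $\mathbf d_{R^+}$. The convergence is uniform for $\|R\|\le1$, and for $\lambda$ it is uniform on the closed disc. With the limiting $\lambda$,

$$\Theta(R^+)=\mathrm{Res}_0\frac{\langle R,\lambda\rangle}{z^\kappa G_1}. \tag{17}$$

*Step 3: Choice of $h$.* We choose $h$, depending on $\theta$ but not on $R$, so that $q_h(\mathbf d)\to\Theta(R^+)$ uniformly for $\|R\|\le1$. If $\kappa\le0$, the residue (17) vanishes, and we take $h=0$.

Let $\kappa\ge1$. Put $T=\prod_{t\in\mathcal E}(z-t)$, and expand $1/(TG_1)=\sum_lg_lz^l$ at $0$. By Step 1, there are real polynomials $e_0,\dots,e_{\kappa-1}$ of degree less than $\kappa$ with $\Lambda(e_lz^{l'})=\delta_{ll'}$ for $l'<\kappa$. Define

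$$h(z)=T(z)\,Q_I(z)\sum_{l<\kappa}g_{\kappa-1-l}\;\theta^{|D|-1-l}\,e_l(z/\theta).$$

This polynomial vanishes at the required points, and $\deg h<k$ by (16).

Write $F=T\langle R,\lambda\rangle=\sum_lF_lz^l$. For $n\in D$ we have

$$Q_J'(\alpha_n)=Q_I(\alpha_n)\,\theta^{|D|-1}\prod_{n'\in D\setminus\{n\}}(a_n-a_{n'}).$$

Substituting into (10) and expanding $F$ to order $\kappa$ gives

$$q_h(\mathbf d)=\sum_{l<\kappa}g_{\kappa-1-l}\,\theta^{-l}\,\Lambda\big(e_l(z)F(\theta z)\big)=\sum_{l<\kappa}g_{\kappa-1-l}F_l+\mathcal O(\theta).$$

The last sum is $\mathrm{Res}_0\,F/(z^\kappa TG_1)$. By Step 2, it tends to (17).

*Step 4: Conclusion.* By Lemma 3.2, the continuous function $|\Theta(R^+)|+\|\mathcal L\mathbf d_{R^+}\|_2^2$ is positive on the sphere $\|R\|=1$. By Steps 2 and 3, $|q_h(\mathbf d)|+\|\mathcal L\mathbf d\|_2^2$ is bounded below on that sphere by a positive constant, once $\theta$ is small.

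One value of $\theta$ works for all of the finitely many triples $(S,S',\mathcal E)$. For this fixed $\theta$, the norms of $R$ and $\mathbf d$ are equivalent. Homogeneity gives (11). □

## APPENDIX D: PROOF OF THEOREMS 3.4 AND 4.1

Theorem 3.4 is the case $K_v=0$, $\epsilon=0$ of Theorem 4.1. There are no parity rows in that case, so $\boldsymbol\Phi$ is real.

Fix the design of Section IV, with the nodes from Lemma 3.3. We first treat signals of norm at most a small $\delta\le1$. Below, $\lesssim$ hides constants that depend on the design but not on $\delta$.

Let $\mathbf s,\mathbf s'\in\mathcal S_\delta$, and choose sets $S,S'$ of size $K$ containing their supports. Discard any set of at most $2K_v$ rows. Let $\Delta$ be the largest difference between the intensities of $\mathbf s$ and $\mathbf s'$ on the surviving rows. Note that $\Delta\lesssim1$.

*The rows R1.* Both rows survive for at least $k$ values of $a$. For such an $a$, put $\zeta=\mathbf d[\psi_a]$. By (2), both $2|\mathrm{Re}\,\zeta|$ and $2|\mathrm{Im}\,\zeta|$ are at most $\Delta+|\mathbf u[\psi_a]|\,|\zeta|$. For small $\delta$ we have $|\mathbf u[\psi_a]|\le1/2$, and hence $|\zeta|\le2\Delta$. Inverting a Vandermonde matrix gives

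$$|\mathbf d[z^l]|\lesssim\Delta,\qquad 0\le l<k. \tag{18}$$

*The other linear parts.* By (2), the linear part of every surviving row is $\lesssim\Delta+\delta\|\mathbf d\|_2$ in absolute value. The linear part of parity row $p$ is $\sum_mm^p\ell_m(\mathbf d)$.

At least as many parity rows survive as there are discarded rows of types R2–R4. Every square submatrix of $[m^p]$ is invertible, since it is a generalized Vandermonde matrix with distinct positive nodes. We can therefore solve for the discarded $\ell_m(\mathbf d)$. Together with (18), this yields

$$\|\mathcal L\mathbf d\|_2\lesssim\Delta+\delta\|\mathbf d\|_2. \tag{19}$$

*The quadratic form.* Let $\mathcal E$ be the set of points to which a discarded row is attached, and take $h$ from Lemma 3.3. Then $E_h$ involves only surviving rows, so the left side of (8) is $\lesssim\Delta$ in absolute value. By (18), so are all terms on the right other than the first sum.

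In that sum, the indices in $S\cap S'$ drop out, and $u_n=\sigma_nd_n$ on $S\triangle S'$. The sum therefore equals $q_h(\mathbf d)$, and

$$|q_h(\mathbf d)|\lesssim\Delta. \tag{20}$$

Combining (11), (19) and (20) gives

$$\|\mathbf d\|_2^2\lesssim\Delta+\Delta^2+\delta^2\|\mathbf d\|_2^2.$$

Fix $\delta$ small enough to absorb the last term. Then $\|\mathbf d\|_2^2\lesssim\Delta$.

Finally, multiply $\boldsymbol\Phi$ by $\delta/\rho$, so that the same conclusion holds on $\mathcal S_\rho$. The intensities of two consistent signals differ by at most $2\epsilon$ outside at most $2K_v$ rows. Discarding those rows gives $\Delta\le2\epsilon$, which proves the error bound. The number of rows is $2(k+2K_v)+5k+2K_v=7k+6K_v$. □

## APPENDIX E: PROOF OF THEOREM 5.1

*Part 1.* For $(w,t)\in\mathbb C\times\mathbb R$, define

$$\chi(w,t)=\big((|w|-t)_+\,w,\ (t-|w|)_+\big)\in\mathbb C^2.$$

This map is continuous, and at most one of its two entries is nonzero. Moreover, $\chi(w,t)\ne\chi(-w,-t)$ unless $(w,t)=0$. The first entries differ if $w\ne0$, and the second entries differ if $w=0$ and $t\ne0$.

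Apply $\chi$ on $K$ disjoint pairs of coordinates. This maps a small sphere in $\mathbb R^{3K}$ continuously into $\mathcal S_\rho$ and separates antipodal points. If $M\le3K-1$, the Borsuk–Ulam theorem gives two antipodal points with equal measurements. So the measurement map is not injective.

*Parts 2 and 3.* Fix disjoint sets $S,S'$ of size $K$. The vectors $\mathbf d$ supported in $S\cup S'$ form a real space $W$ of dimension $4K$. Each splits as $\mathbf s-\mathbf s'$, with $\mathbf s$ supported in $S$ and $\mathbf s'$ in $S'$.

If $M<4K$, any $M$ real-linear functionals have a common nonzero null vector $\mathbf d\in W$. This proves Part 2. For Part 3, take the functionals $\ell_m(\mathbf d)=\mathrm{Re}(\bar b_m\boldsymbol\phi_m\mathbf d)$. By (2), the pair obtained from $t\mathbf d$ has distance of order $t$ and measurement difference $\mathcal O(t^2)$. Letting $t\to0$ rules out every $\omega>1/2$.

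*Part 4.* We use Rado's theorem in its deficiency form [11, Sec. 11.2]. For subspaces $A_1,\dots,A_M$ of a finite-dimensional vector space, the largest rank of a family $\ell_m\in A_m$ equals

$$\min_{F\subset\{1,\dots,M\}}\big(\dim A_F+M-|F|\big),\qquad A_F=\sum_{m\in F}A_m.$$

Let $A_m$ consist of the functionals $\mathbf d\mapsto\mathrm{Re}(\bar b\,\boldsymbol\phi_m\mathbf d)$ on $W$, for $b\in\mathbb C$. The largest rank is attained outside a proper real algebraic set of vectors $\mathbf b$. The rank is unchanged by positive rescaling of the $b_m$. It is therefore maximal for almost every choice of phases.

For such a choice, let $F$ attain the minimum. The functionals $\ell_m$ with $m\notin F$ are then independent modulo $A_F$. Equivalently, they are independent on

$$W_F=\{\mathbf d\in W:\ \boldsymbol\phi_m\mathbf d=0\text{ for all }m\in F\}.$$

For $\mathbf d\in W_F$, the rows in $F$ agree on $\mathbf s$ and $\mathbf s'$ automatically. The differences of the other rows define a smooth map $W_F\to\mathbb R^{M-|F|}$ whose derivative at $0$ is surjective. Near $0$, its zero set is a manifold of dimension

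$$4K-\dim A_F-(M-|F|)\ge4K-M>0.$$

This gives distinct, arbitrarily small signals with equal measurements. □

## APPENDIX F: PROOF OF PROPOSITION 5.2

Take distinct positive nodes and the rows $(1,1)$, $(1,i)$ and $(z,0)$. As in Appendix D, the first two determine the value of a small $1$-sparse signal. If that value is nonzero, the third determines its node. Scaling $\boldsymbol\Phi$ extends this to any $\rho$.

Now suppose that three measurements determine all $1$-sparse signals. On column $n$, the measurement vector is an affine function of $(\mathrm{Re}\,s,\mathrm{Im}\,s,|s|^2)$. This affine map is invertible. Indeed, a nonvertical null direction is parallel to a chord of the paraboloid and gives a collision. A vertical null direction forces the column to be zero.

Invertibility implies that $\mathbf b\ne\mathbf 0$ and that no entry of $\boldsymbol\Phi$ vanishes. It also shows that the image $Y_n$ of column $n$ is an elliptic paraboloid. This paraboloid bounds a closed convex set $C_n$ contained in the nonnegative orthant.

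Any two of the $Y_n$ meet only at $\mathbf p=|\mathbf b|^2$. They are therefore tangent there, since transversal surfaces meet in a curve. Among three of them, two lie on the same side of the common tangent plane. Call them $Y_1$ and $Y_2$. The interiors of $C_1$ and $C_2$ then overlap.

The connected set $Y_2\setminus\{\mathbf p\}$ misses $Y_1$, so it lies either in the interior of $C_1$ or outside $C_1$. In the second case, the interior of $C_1$ misses $Y_2$, and hence $C_1\subset C_2$. After relabeling, in either case $Y_1\setminus\{\mathbf p\}$ lies in the interior of $C_2$, and thus in the open orthant.

Choose $m$ with $b_m\ne0$. The nonzero value $s=-b_m/\phi_{m,1}$ gives a point of $Y_1\setminus\{\mathbf p\}$ with $y_m=0$. This is a contradiction. □

## REFERENCES

[1] M.-H. Yang, Y.-W. P. Hong, and J.-Y. Wu, "Sparse affine sampling: Ambiguity-free and efficient sparse phase retrieval," arXiv:2105.11381, 2021.

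[2] B. Gao, Q. Sun, Y. Wang, and Z. Xu, "Phase retrieval from the magnitudes of affine linear measurements," *Adv. Appl. Math.*, vol. 93, pp. 121–141, 2018.

[3] M. Huang, S. Sun, and Z. Xu, "Affine phase retrieval for sparse signals via $\ell_1$ minimization," arXiv:2209.08935, 2022.

[4] Y. Wang and Z. Xu, "Phase retrieval for sparse signals," arXiv:1310.0873, 2013.

[5] T. Heinosaari, L. Mazzarella, and M. M. Wolf, "Quantum tomography under prior information," *Commun. Math. Phys.*, vol. 318, pp. 355–374, 2013.

[6] Z. Xu, "The minimum number of measurements for almost-everywhere complex phase retrieval," arXiv:2608.15003, 2026.

[7] M. Huang and Z. Xu, "Phase retrieval from the norms of affine transformations," arXiv:1805.07899, 2018.

[8] D. L. Donoho and J. Tanner, "Sparse nonnegative solution of underdetermined linear equations by linear programming," *Proc. Natl. Acad. Sci. USA*, vol. 102, pp. 9446–9451, 2005.

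[9] M. G. Krein and M. A. Naimark, "The method of symmetric and Hermitian forms in the theory of the separation of the roots of algebraic equations," *Linear Multilinear Algebra*, vol. 10, pp. 265–308, 1981.

[10] M. W. Davis, G. Le, and K. Schreve, "Action dimensions of some simple complexes of groups," arXiv:1803.04095, 2018.

[11] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.
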